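# Low-Rank Optimal Transport through Convex Relaxation with Logarithmic Rank Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport (OT) seeks the cheapest coupling of nonnegative rank $r$ between datasets of sizes $n$ and $m$. The problem is non-convex, and solvers such as FRLC (Halmos et al., 2024) offer only local guarantees. We show that it is equivalent to a convex problem, up to error $\varepsilon$ in the cost and a factor $O(\log(1/\varepsilon))$ in the rank. For arbitrary costs in $[0,1]$, we compute a coupling of rank $O(r\log(1/\varepsilon))$ whose cost exceeds the global rank-$r$ optimum by at most $\varepsilon$. For fixed $\varepsilon$, the running time is linear in $n+m$ and quasi-polynomial in $r$. For the squared Euclidean cost in any dimension, the guarantee is a factor $1+\varepsilon$ and the time is polynomial in $r$. The general result is optimal in two respects: any rank overhead below $\ln(1/\varepsilon)$ is NP-hard to achieve, and quasi-polynomial time is necessary under a planted clique hypothesis. The main tool is a random walk on the inner marginal that removes components while keeping almost all entries of the outer marginals exact. We also obtain a global guarantee for low-rank Gromov-Wasserstein problems.

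## 1 Introduction

Optimal transport compares two probability vectors $a$ and $b$ through the cheapest coupling between them. A coupling has $nm$ entries, too many to store for large datasets. Forrow et al. (2019) proposed routing the transport through a few hubs, and Scetbon et al. (2021) formulated the problem of minimizing a general cost over couplings of nonnegative rank $r$. Halmos et al. (2024) parameterized this problem by the latent coupling (LC) factorization of Lin et al. (2021). Their algorithm, FRLC, lets the inner marginals of the factors move while the outer marginals stay fixed.

Halmos et al. name three limitations shared by low-rank solvers: the choice of rank, the weak convergence criterion, and the dependence on initialization. Behind them lies one question. Can a linear-time algorithm compete with the *global* rank-$r$ optimum for a general cost, and what rank must it use? Their experiments use ranks up to 200, so the dependence on $r$ matters.

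The closest result is Transport Clustering (Schmidt et al., 2026), which solves the full-rank problem and then clusters. It keeps the rank at $r$. In addition to the error of the clustering solver, it loses a factor of up to $2$ for metrics of negative type and up to $2+\sqrt2$ for kernel costs. Jawanpuria and Mishra (2026) give local Riemannian solvers with an optimality certificate that is checked afterwards. Cheng et al. (2026) obtain a constant factor for the related sparse barycenter problem. None of these methods guarantees arbitrarily small error.

For $k$-means, a special case of low-rank OT (Scetbon and Cuturi, 2022), $O(k\log(1/\varepsilon))$ centers suffice for a factor $1+\varepsilon$ (Makarychev et al., 2016; Hsu and Telgarsky, 2016). Those arguments send each point to its nearest center. This is not possible in transport, where every component must receive equal mass from the two datasets.

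**Contributions.** We answer the question above.

1. We introduce a convex relaxation of rank-$r$ OT and show that it rounds to rank $s$ with error $O(e^{-cs/r})$. The exponential rate is optimal.
2. For general costs, we reach the global optimum within $\varepsilon$ using rank $O(r\log(1/\varepsilon))$, in time linear in $n+m$.
3. For the squared Euclidean cost, we obtain a factor $1+\varepsilon$ with the same rank, in time that is also polynomial in $r$.
4. For general costs, we prove lower bounds of matching order on the rank and on the exponent of $r$ in the running time.

## 2 Background

**Low-rank OT.** Let $a\in\Delta_n$ and $b\in\Delta_m$ be positive probability vectors and $\Pi_{a,b}$ their set of couplings. Let $\Pi_{a,b}(r)$ consist of the couplings with nonnegative rank $\mathrm{rk}_+\le r$. These have the form $\sum_{k\le r}g_k\alpha_k\beta_k^{\mathrm T}$, where $\alpha_k$, $\beta_k$ and the inner marginal $g$ are probability vectors. For a cost matrix $C$,
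$$\mathrm W_r=\min_{P\in\Pi_{a,b}(r)}\langle C,P\rangle .$$

**Latent couplings.** An LC factorization is $P=Q\,\mathrm{diag}(1/g_Q)\,T\,\mathrm{diag}(1/g_R)\,R^{\mathrm T}$ with $Q\in\Pi_{a,g_Q}$, $R\in\Pi_{b,g_R}$ and $T\in\Pi_{g_Q,g_R}$. It satisfies $\mathrm{rk}_+(P)\le\mathrm{rk}_+(T)$.

**Gromov-Wasserstein OT.** After scaling, the Gromov-Wasserstein (GW) and fused GW objectives have the form
$$\mathcal F(P)=\langle C,P\rangle+\langle LP,P\rangle .$$
Here $L$ is a symmetric matrix indexed by pairs $(i,j)$, and $C$ and $L$ have entries in $[0,1]$.

**Conventions.** Throughout, $0<\varepsilon<1/2$. The letters $K$ and $c$ denote positive absolute constants that may change between occurrences. We write $|M|$ for the entrywise $\ell^1$ norm, $\|\cdot\|$ for the Euclidean norm, and $(u\oplus v)_{ij}=u_i+v_j$. Algorithms are randomized, succeed with probability at least $2/3$, and return couplings in factored form. Running times are expected numbers of arithmetic operations and cost queries. Singular value decompositions and explicit convex programs are treated as polynomial-time primitives, with the dependence on bit precision omitted.

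## 3 The relax-and-round algorithm

### 3.1 Fractional factorizations

**Definition 3.1.** A *tile* is a matrix $B=g\alpha\beta^{\mathrm T}$ with $g\ge0$, $\alpha\in\Delta_n$, $\beta\in\Delta_m$, $g\alpha\le a$ and $g\beta\le b$. Let $\Pi^{\mathrm{fr}}_{a,b}(r)$ be the set of couplings that have a *fractional factorization*
$$P=\sum_k w_kB_k,\qquad w_k\ge0,\qquad\sum_kw_k\le r,$$
with any finite number of tiles $B_k$. Let $\mathrm V_r$ be the minimum of $\langle C,P\rangle$ over this set.

This is an analogue for couplings of the $k$-median relaxation (Lin and Vitter, 1992). The tiles form a compact set containing $0$, so $\Pi^{\mathrm{fr}}_{a,b}(r)$ is compact and convex. It contains $\Pi_{a,b}(r)$, and hence $\mathrm V_r\le\mathrm W_r$. The minimax theorem gives a dual of Kantorovich type:
$$\mathrm V_r=\sup_{u,v}\Big\{a\cdot u+b\cdot v+r\min_{B\text{ a tile}}\langle C-u\oplus v,B\rangle\Big\}.\tag{1}$$

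Our main structural result does not involve the cost.

**Theorem 3.2 (Rounding).** *Let $P\in\Pi^{\mathrm{fr}}_{a,b}(r)$ be given with $N_0$ tiles, and let $s\ge700r$ be an integer. Fix partitions of the rows and of the columns, each into at most $r$ cells. In time $(n+m)\,\mathrm{poly}(N_0,s)$ one can sample a nonnegative matrix $\tilde P$ such that:*

1. *$\mathrm{rk}_+(\tilde P)\le4s$ always, and $\mathbb E\tilde P=P$;*
2. *the marginals of $\tilde P$ always give each cell the same mass as $a$ and $b$ do;*
3. *for each row $i$, $\Pr[(\tilde P\mathbf 1)_i\ne a_i]\le8e^{-cs/r}$, and likewise for each column.*

**Corollary 3.3.** *If $C$ has entries in $[0,1]$, then for all $r,s\ge1$,*
$$\mathrm W_s-Ke^{-cs/r}\ \le\ \mathrm V_r\ \le\ \mathrm W_r .$$

Sampling $s$ tiles independently can leave marginal errors of order $\sqrt{r/s}$. To obtain exponentially small errors, we split $P$ into two halves. The weights of one half follow a random walk until most of them vanish. Meanwhile the tiles of the other half are tilted to cancel the changes in the marginals. Then the halves exchange roles.

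The key fact is that only $O(r)$ linear constraints on each step are needed for bounded tilts to hold up to $n+m$ marginal entries fixed. Rounding by walks in subspaces is due to work in discrepancy theory (Lovett and Meka, 2012; Bansal, 2019). Moving the inner marginal under fixed outer marginals follows the factor relaxation of FRLC. The proofs are in Appendix A.

### 3.2 General costs

Algorithm 1 performs gradient ascent on (1) and rounds the result. *BestTile* (Lemma B.1) approximately solves the inner minimization by sampling. *Repair* (Lemma A.2) restores the marginals by adding one tile.

> **Algorithm 1: Relax and round**
>
> Input $C,a,b,r,\varepsilon$. Set $u=0$, $v=0$, $\tau=\lceil(r/\varepsilon)^2\rceil$ and $\eta=1/(r\sqrt\tau)$.
>
> 1. For $t=1,\dots,\tau$:
>    - $B_t\gets\textit{BestTile}(C-u\oplus v)$
>    - $u\gets\mathrm{clip}_{[-1,1]}\big(u+\eta(\mathbf 1-rB_t\mathbf 1/a)\big)$
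>    - $v\gets\mathrm{clip}_{[-1,1]}\big(v+\eta(\mathbf 1-rB_t^{\mathrm T}\mathbf 1/b)\big)$
> 2. $P\gets\textit{Repair}\big(\frac r\tau\sum_tB_t\big)$.
> 3. Draw $O(1/\varepsilon)$ roundings of $P$ with $s=\lceil Kr\log(1/\varepsilon)\rceil$. Repair each, and return the one of least estimated cost.

**Theorem 3.4.** *For any $C\in[0,1]^{n\times m}$, one can compute a coupling in $\Pi_{a,b}$ of nonnegative rank $O(r\log(1/\varepsilon))$ and cost at most $\mathrm V_r+\varepsilon\le\mathrm W_r+\varepsilon$, in time*
$$(n+m)\,\mathrm{poly}(r/\varepsilon)+(r/\varepsilon)^{O(\varepsilon^{-2}\log(r/\varepsilon))}.$$

No metric structure or low-rank factorization of $C$ is assumed. The proof is in Appendix B.

### 3.3 Euclidean costs and other objectives

For Euclidean data we build an LC factorization whose factors $Q$ and $R$ are fine clusterings of the two datasets. We then relax and round the latent coupling $T$.

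**Theorem 3.5.** *Let $C_{ij}=\|x_i-y_j\|^2$ with $x_i,y_j\in\mathbb R^d$. One can compute a coupling in $\Pi_{a,b}$ of nonnegative rank $O(r\log(1/\varepsilon))$ and cost at most $(1+\varepsilon)\mathrm W_r$, in time*
$$(n+m)\,d\,\mathrm{poly}(r/\varepsilon)+d\,(r/\varepsilon)^{O(\varepsilon^{-5})}.$$

After a polynomial-time Gram factorization, this applies to every kernel cost and every metric of negative type, including the Euclidean distance. The proof is in Appendix C.

Because the rounding is unbiased, it also applies to quadratic objectives (Appendix D).

**Theorem 3.6.** *One can compute $P\in\Pi_{a,b}$ of nonnegative rank $O(r\varepsilon^{-1}\log(1/\varepsilon))$ with $\mathcal F(P)\le\min_{\Pi_{a,b}(r)}\mathcal F+\varepsilon$, in time $\mathrm{poly}(n,m)\,(r/\varepsilon)^{O(\varepsilon^{-2}\log(r/\varepsilon))}$.*

## 4 Lower Bounds

The *Strongish Planted Clique Hypothesis* (Manurangsi et al., 2021) asserts the following for some $\delta\in(0,1/2)$. No $n^{o(\log n)}$-time algorithm accepts $G(n,1/2)$ with probability at most $1/3$ while accepting $G(n,1/2)$ with a planted $\lceil n^\delta\rceil$-clique with probability at least $2/3$.

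**Theorem 4.1.** *The following hold for uniform marginals and costs in $\{0,1\}$.*

1. *For each $\lambda\ge1$ there is a sequence of instances with $\mathrm V_r=0$ and $\mathrm W_{\lfloor\lambda r\rfloor}\ge e^{-\lambda}-o(1)$.*
2. *Fix $\varepsilon$ and $1\le\lambda<\ln(1/\varepsilon)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm finds a coupling of nonnegative rank at most $\lambda r$ and cost at most $\mathrm W_r+\varepsilon$. Under the randomized Exponential Time Hypothesis, time $2^{r^{o(1)}}\mathrm{poly}(n,m)$ does not suffice either.*
3. *Under the Strongish Planted Clique Hypothesis, no algorithm running in time $r^{o(\log r)}\mathrm{poly}(n,m)$ finds a coupling of nonnegative rank at most $r^{1+\delta/2}$ and cost at most $\mathrm W_r+10^{-4}$.*

Part 1 matches Corollary 3.3, and parts 2 and 3 match Theorem 3.4. Costs in $\{1,2\}$ are metric, so adding $1$ to the costs in part 3 shows that Theorem 3.5 cannot extend to all metrics under the same hypothesis. The proof is in Appendix E.

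## 5 Discussion

Table 1 compares the available guarantees.

| Method | Cost | Output rank | Guarantee | Needs full-rank OT |
|---|---|---|---|---|
| Scetbon et al. (2021); FRLC | General | $r$ | Stationarity criterion | No |
| Transport Clustering | Metric or kernel | $r$ | Constant factor | Yes |
| Theorem 3.4 | General, in $[0,1]$ | $O(r\log\frac1\varepsilon)$ | $\mathrm W_r+\varepsilon$ | No |
| Theorem 3.5 | Squared Euclidean | $O(r\log\frac1\varepsilon)$ | $(1+\varepsilon)\mathrm W_r$ | No |

*Table 1: Guarantees for low-rank OT.*

Our results have several limitations. The constants are large, and we make no claim of practical speed. The upper and lower bounds on the rank differ by a constant factor. The lower bounds concern general costs, and we do not know whether the rank is optimal in Theorems 3.5 and 3.6. We treat only balanced marginals. Finally, it remains open whether mirror descent at an enlarged rank has comparable guarantees on Euclidean data.

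## 6 Conclusion

Low-rank OT has a convex relaxation whose error decays exponentially in the rank overhead. For general costs, an overhead of order $\log(1/\varepsilon)$ suffices to match the global optimum within $\varepsilon$ in time linear in the number of points. Under standard hypotheses, no algorithm running in quasi-polynomial time can use an overhead of smaller order.

## A Rounding a fractional factorization

### A.1 One sweep

For a tile $B=g\alpha\beta^{\mathrm T}$ and vectors $\phi\in\mathbb R^n$, $\psi\in\mathbb R^m$, define the *tilt*
$$B^{\phi,\psi}_{ij}=B_{ij}\big[(\tfrac12+\phi_i-\alpha\cdot\phi)+(\tfrac12+\psi_j-\beta\cdot\psi)\big].$$
Its $i$-th row sum is $(B\mathbf 1)_i(1+\phi_i-\alpha\cdot\phi)$, which does not depend on $\psi$. The symmetric statement holds for columns. If $\|\phi\|_\infty,\|\psi\|_\infty\le1/4$, the tilt has nonnegative rank at most $2$ and marginals at most $2a$ and $2b$.

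Let $B_k=g_k\alpha_k\beta_k^{\mathrm T}$ be tiles with weights $w_k>0$. Let $F_l$ be nonnegative matrices with marginals at most $2a$ and $2b$, and with weights $z^0_l\ge0$. Assume $\sum_kw_k\le r$ and $\sum_lz_l^0\le r$. Define the affine map
$$S(z,\phi,\psi)=\sum_lz_lF_l+\sum_kw_kB_k^{\phi,\psi}.$$
Put
$$q_{ik}=\frac{(B_k\mathbf 1)_i}{a_i}\le1,\quad f_{il}=\frac{(F_l\mathbf 1)_i}{a_i}\le2,\quad A_i=\sum_kw_kq_{ik},\quad M_i(z)=\sum_lz_lf_{il}.$$
Call row $i$ *regular* if $A_i\ge1/4$ and $M_i(z^0)\le1$. All definitions and claims for rows are also made for columns. The cells and the integer $s$ are as in Theorem 3.2.

**Lemma A.1.** *There is a random triple $(z,\phi,\psi)$ with mean $(z^0,0,0)$ and the following properties.*

- *Always, $z\ge0$ has at most $s$ nonzero entries, $\sum_lz_l=\sum_lz_l^0$, and $\|\phi\|_\infty,\|\psi\|_\infty\le1/4$.*
- *Always, $S(z,\phi,\psi)$ gives each cell the same mass as $S(z^0,0,0)$ does.*
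- *For each regular row $i$, with probability at least $1-4e^{-cs/r}$, its sum is unchanged and $|M_i(z)-M_i(z^0)|<1/8$.*

*Proof.* We run a walk from $(z^0,0,0)$. A regular row is *live* as long as $|\phi_i|<1/8$ and $|M_i(z)-M_i(z^0)|<1/8$ have held at all times. Let $N$ be the current size of the support of $z$. The walk stops when $N\le s$. Otherwise it moves $z$ in a direction $(\sqrt{z_l}\,\zeta_l)_l$, where $\zeta\in\mathbb R^N$ is indexed by the support.

*Step 1: cancelling the change in the live rows.* Let $\sigma$ be a vector indexed by the tiles, and put $\|\sigma\|_w^2=\sum_kw_k\sigma_k^2$. Give pairs $(\zeta,\sigma)$ the squared norm $\|\zeta\|^2+\|\sigma\|_w^2$. For a live row define the linear functional
$$\Lambda_i(\zeta,\sigma)=\frac1{A_i}\Big(\sum_kw_kq_{ik}\sigma_k-\sum_l\sqrt{z_l}\,f_{il}\zeta_l\Big),$$
and set $\Lambda_i=0$ for the other rows. For a live row,
$$\|\Lambda_i\|^2=\frac{\sum_kw_kq_{ik}^2+\sum_lz_lf_{il}^2}{A_i^2}\le\frac1{A_i}+\frac{2M_i(z)}{A_i^2}\le4+36=40.$$

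Let $\Gamma_k=\sum_i\alpha_k(i)\Lambda_i$, so that $\|\Gamma_k\|^2\le40$. As a map into the space with norm $\|\cdot\|_w$, the operator $\Gamma=(\Gamma_k)_k$ has squared Hilbert-Schmidt norm
$$\sum_kw_k\|\Gamma_k\|^2\le40r.$$
Thus at most $80r$ of its singular values exceed $1/\sqrt2$. On a subspace of codimension at most $80r$ we therefore have
$$\|\Gamma(\zeta,\sigma)\|_w^2\le\tfrac12\big(\|\zeta\|^2+\|\sigma\|_w^2\big).$$

Intersect this subspace with $\{\sigma=\Gamma(\zeta,\sigma)\}$. This adds one equation for each coordinate of $\sigma$, so the intersection has dimension at least $N-80r$. On the intersection $\|\sigma\|_w\le\|\zeta\|$, so $\zeta$ determines $\sigma$ linearly. We obtain a subspace $E_{\rm row}\subseteq\mathbb R^N$ of codimension at most $80r$, and linear functionals $\dot\phi_i(\zeta)=\Lambda_i(\zeta,\sigma(\zeta))$ on it, such that
$$|\dot\phi_i(\zeta)|\le9\|\zeta\|,\qquad\alpha_k\cdot\dot\phi(\zeta)=\sigma_k .$$

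Move $z$ by $(\sqrt{z_l}\zeta_l)_l$ and $\phi$ by $\dot\phi(\zeta)$. The sum of a live row changes by
$$a_i\Big(\sum_l\sqrt{z_l}f_{il}\zeta_l+A_i\dot\phi_i-\sum_kw_kq_{ik}\sigma_k\Big)=0,$$
and $M_i$ changes by at most $(2M_i)^{1/2}\|\zeta\|\le\frac32\|\zeta\|$. Define $E_{\rm col}$ and $\dot\psi$ in the same way.

*Step 2: the random step.* Let $E$ consist of those $\zeta\in E_{\rm row}\cap E_{\rm col}$ for which:

- the joint move of $(z,\phi,\psi)$ preserves the mass of every cell;
- $\sum_l\sqrt{z_l}\zeta_l=0$ and $\sum_l\zeta_l=0$;
- $\zeta_l=0$ whenever $z_l>2r/N$.

These are at most $2r+2+N/2$ linear conditions. Since $N>700r$,
$$D:=\dim E\ge N/2-164r\ge N/4.$$

Choose an orthonormal basis of $E$. Let $\gamma$ be the largest number in $(0,r/s]$ such that $\gamma|\zeta_l|\le\sqrt{z_l}$ for all basis vectors $\zeta$ and all $l$. Draw $\zeta$ uniformly from the $2D$ signed basis vectors and update
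$$z_l\gets z_l+\gamma\sqrt{z_l}\zeta_l,\qquad\phi\gets\phi+\gamma\dot\phi(\zeta),\qquad\psi\gets\psi+\gamma\dot\psi(\zeta).$$
The walk is a martingale. It preserves $z\ge0$, the sum of $z$, and the cell masses. A coordinate $\phi_i$ moves only while its row is live, and by at most $9r/s<1/8$ per step. Hence $|\phi_i|\le1/4$ throughout.

*Step 3: the walk is short.* Consider
$$\Phi=\sqrt{sr}+\sum_l\sqrt{z_l}.$$
Before each step $\Phi\le2\sqrt{Nr}$, by Cauchy-Schwarz. For $|t|\le1$ we have $\sqrt{1+t}\le1+t/2-t^2/12$. Apply this with $t=\gamma\zeta_l/\sqrt{z_l}$. The linear terms cancel because $\sum_l\zeta_l=0$, a device also noted by Bansal (2019). So every step decreases $\Phi$ by at least
$$\frac{\gamma^2}{12}\sum_l\frac{\zeta_l^2}{\sqrt{z_l}}\ge\frac{\gamma^2}{12}\sqrt{\frac N{2r}} .$$
By convexity, $\Phi^{-2}$ increases by at least $2\Phi^{-3}$ times this amount, and hence by at least
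$$\frac{\gamma^2}{68Nr^2}\ge\frac{\gamma^2}{272Dr^2}.$$
Since $\Phi^{-2}\le1/(sr)$ always, every trajectory satisfies
$$\sum_{\text{steps}}\gamma^2/D\le272\,r/s.\tag{2}$$

Let $N_0$ be the initial support size. By (2), at most $272N_0s/r$ steps have $\gamma=r/s$. Every other step sets a coordinate of $z$ to zero with probability at least $1/(2N_0)$, so the expected number of such steps is at most $2N_0^2$. The walk is bounded and stops almost surely. Its final value therefore has mean $(z^0,0,0)$.

*Step 4: rows stay live.* Freedman's inequality (1975) states that a martingale started at $0$, with increments bounded in absolute value by $\rho$ and total conditional variance at most $V$, ever reaches absolute value $t$ with probability at most $2\exp(-t^2/(2V+2\rho t/3))$.

Apply it to $\phi_i$ and to $M_i(z)-M_i(z^0)$, stopped when row $i$ ceases to be live. Each increment is $\gamma$ times a linear functional of $\zeta$ of norm at most $9$. It is thus bounded by $9r/s$ and has conditional variance at most $81\gamma^2/D$. By (2) we may take $V=81\cdot272\,r/s$. With $t=1/8$, a regular row stays live to the end with probability at least $1-4e^{-cs/r}$. By Step 1, its sum then never changes. ∎

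### A.2 Proof of Theorem 3.2

Write $P=\sum_kw_kB_k$ with $w_k>0$. Apply Lemma A.1 to the tiles $B_k$ with weights $w_k/2$ and the matrices $F_l=B_l$ with weights $w_l/2$. Every row is regular, with $A_i=M_i=1/2$. The result is
$$P_1=\sum_kz_kB_k+\sum_l\tfrac{w_l}2B_l^{\phi,\psi}.$$

Apply the lemma again, now to the tiles $B_k$ with weights $z_k>0$ and the matrices $F_l=B_l^{\phi,\psi}$ with weights $w_l/2$. This sweep starts at $P_1$ and ends at
$$\tilde P=\sum_lz'_lB_l^{\phi,\psi}+\sum_kz_kB_k^{\phi',\psi'}.$$
Each sum has at most $s$ nonzero terms, so $\mathrm{rk}_+(\tilde P)\le4s$. Both sweeps preserve the mean and the cell masses.

Suppose the last conclusion of the lemma holds for row $i$ in the first sweep. At the start of the second sweep, $A_i>3/8$ and $A_i+M_i=1$, so the row is again regular. A union bound gives part 3. Each step costs $(n+m)\,\mathrm{poly}(N_0,r)$, and Step 3 bounds the number of steps. ∎

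Since $(\tilde P\mathbf 1)_i$ is nonnegative with mean $a_i$, we also have
$$\mathbb E\big|(\tilde P\mathbf 1)_i-a_i\big|=2\,\mathbb E\big(a_i-(\tilde P\mathbf 1)_i\big)_+\le16a_ie^{-cs/r}.\tag{3}$$

### A.3 Restoring the marginals

For $M\ge0$ put $\mathrm{err}(M)=|M\mathbf 1-a|+|M^{\mathrm T}\mathbf 1-b|$. The following procedure is due to Altschuler et al. (2017).

**Lemma A.2 (Repair).** *There are diagonal matrices $0\le D_1,D_2\le I$ and a tile $B_0$ with $|B_0|\le\mathrm{err}(M)$ such that $D_1MD_2+B_0\in\Pi_{a,b}$.*

*Proof.* Scale down the rows whose sums exceed $a$. This leaves total mass $1-|(a-M\mathbf 1)_+|$. Then scale down the columns whose sums exceed $b$, which loses at most $|(M^{\mathrm T}\mathbf 1-b)_+|$. The remaining deficits $a',b'\ge0$ have a common mass $g\le\mathrm{err}(M)$. Take $B_0=a'b'^{\mathrm T}/g$, or $0$ if $g=0$. ∎

Repair raises the nonnegative rank by at most $1$. For costs in $[0,1]$ it raises the cost by at most $\mathrm{err}(M)$.

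*Proof of Corollary 3.3.* Round an optimizer of $\mathrm V_r$ and repair it. By (3), $\mathrm W_{4s+1}\le\mathrm V_r+32e^{-cs/r}$ for $s\ge700r$. As $\mathrm W_s$ is nonincreasing and at most $1$, the claim follows after changing the constants. ∎

## B Solving the relaxation for general costs

Put $\delta=\varepsilon/r$ and $\kappa=\lceil K\varepsilon^{-2}\log(r/\varepsilon)\rceil$. The next lemma uses the sampling idea of Lipton et al. (2003).

**Lemma B.1 (BestTile).** *Given entry access to $G\in[-3,3]^{n\times m}$, one can find, with probability at least $1-\vartheta$, a tile $B$ such that*
$$\langle G,B\rangle\le\langle G,B'\rangle+30\varepsilon|B'|+K\delta\quad\text{for every tile }B'.$$
*The time is $O((n+m)\kappa)+(r/\varepsilon)^{O(\kappa)}\log^2(2/\vartheta)$.*

*Proof. Candidates.* Draw independent lists $I$ and $J$, each of $\lceil K\kappa/\delta\rceil$ samples, from $a$ and $b$ respectively. For a $\kappa$-tuple from $J$, let $f$ be the average of the corresponding columns of $G$. For a threshold $\theta\in[-3,4]$, put
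$$q_i=a_i\,\mathrm{clip}_{[0,1]}\big((\theta-f_i)/\varepsilon\big).$$
Define vectors $p\le b$ from $I$ in the same way. The candidates are $0$ and the tiles $qp^{\mathrm T}/\max(|q|,|p|)$, with both thresholds on a grid of mesh $\varepsilon\delta$. There are $(r/\varepsilon)^{O(\kappa)}$ candidates.

*A good candidate exists.* Let $B^*=g\alpha\beta^{\mathrm T}$ minimize $\langle G,B\rangle+30\varepsilon|B|$ over tiles. If $g\le\delta$, the zero tile suffices.

Otherwise, accept each $j\in J$ with probability $g\beta_j/b_j$. With probability at least $0.95$ this yields $\kappa$ independent samples from $\beta$. Let $f$ correspond to this tuple. By Hoeffding's and Markov's inequalities, with probability at least $0.95$ the rows with $|f_i-(G\beta)_i|>\varepsilon$ have $a$-mass at most $\varepsilon\delta$. In that case
$$|x\cdot(f-G\beta)|\le7\varepsilon g\qquad\text{whenever }0\le x\le a,\ |x|=g.$$

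By continuity, some real $\theta$ gives $|q|=g$. Where $q_i>g\alpha_i$ we have $f_i<\theta$, and where $q_i<g\alpha_i$ we have $f_i>\theta-\varepsilon$. Thus
$$f\cdot(q-g\alpha)=(f-\theta\mathbf 1)\cdot(q-g\alpha)\le\varepsilon g,$$
and so $\langle G,q\beta^{\mathrm T}\rangle\le\langle G,B^*\rangle+15\varepsilon g$.

The tile $q\beta^{\mathrm T}$ has mass $g$ and is independent of $I$. Repeating the argument on the other side gives $p$ with $|p|=g$ and
$$\langle G,qp^{\mathrm T}/g\rangle\le\langle G,B^*\rangle+30\varepsilon g.$$
Moving the thresholds to the grid changes $q$ and $p$ by at most $\delta$ in $\ell^1$. The map $(q,p)\mapsto qp^{\mathrm T}/\max(|q|,|p|)$ is $2$-Lipschitz in each argument, so this costs at most $12\delta$. A good candidate therefore exists with probability at least $0.8$. Pool the candidates of $O(\log(2/\vartheta))$ independent repetitions.

*Selection.* Each of $q^{\mathrm T}Gp$, $|q|$ and $|p|$ is the mean under $ab^{\mathrm T}$ of a bounded function computable in time $O(\kappa)$. Estimate all of them to accuracy $\delta^2$, using $K\delta^{-4}\log(\#\text{candidates}/\vartheta)$ sampled pairs. Substitute the estimates into $q^{\mathrm T}Gp/\max(|q|,|p|,\delta)$. Since $|q^{\mathrm T}Gp|\le3|q||p|$, the result is within $7\delta$ of the candidate's value. Write out only the candidate with the least estimate. ∎

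**Proposition B.2.** *Steps 1 and 2 of Algorithm 1 return $P\in\Pi^{\mathrm{fr}}_{a,b}(r+1)$ with $\tau+1$ tiles. With probability at least $1-\tau\vartheta$, it satisfies $\langle C,P\rangle\le\mathrm V_r+K\varepsilon$.*

*Proof.* Let $\mathcal L(M,u,v)=\langle C-u\oplus v,M\rangle+a\cdot u+b\cdot v$, and let $u^t,v^t$ be the potentials used in round $t$. Write an optimizer of $\mathrm V_r$ as $\sum_kw_kB_k^*$ with $\sum_kw_k=r$, using the zero tile if needed. Then $\sum_kw_k|B_k^*|=1$. Summing the guarantee of Lemma B.1 with weights $w_k$ gives
$$\mathcal L(rB_t,u^t,v^t)\le\mathrm V_r+K\varepsilon .$$

Each coordinate of $u$ and $v$ performs projected online gradient ascent on $[-1,1]$, starting at $0$, with gradients bounded by $r$. Its regret is at most $1/(2\eta)+\eta r^2\tau/2=r\sqrt\tau$ (Zinkevich, 2003). Sum these bounds with weights $a_i$ and $b_j$. For $M=\frac r\tau\sum_tB_t$ this yields
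$$\langle C,M\rangle+\mathrm{err}(M)=\max_{\|u\|_\infty,\|v\|_\infty\le1}\mathcal L(M,u,v)\le\mathrm V_r+K\varepsilon+\frac{2r}{\sqrt\tau}.$$
Repair maps tiles to tiles and adds one tile of weight $1$. ∎

*Proof of Theorem 3.4.* Take $\vartheta=1/(100\tau)$. Apply Theorem 3.2 with $r+1$ in place of $r$, and then repair. By (3), the result has expected cost at most $\mathrm V_r+K\varepsilon$. Its cost lies in $[0,1]$, so by Markov's inequality it exceeds its mean by at most $\varepsilon$ with probability at least $\varepsilon/2$.

Draw $O(1/\varepsilon)$ copies. Estimate each cost within $\varepsilon$ by sampling $O(\varepsilon^{-2}\log(1/\varepsilon))$ pairs from the factored coupling, and keep the best. Rescaling $\varepsilon$ gives the cost bound. The running time follows from Lemma B.1 and Theorem 3.2. ∎

## C The squared Euclidean cost

Let $X$ and $Y$ be random data points with laws $a$ and $b$. For a partition $\mathcal P$ of the source points, let $\bar X$ be the centroid of the cell of $X$. Define
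$$\mathrm{var}(\mathcal P)=\mathbb E\|X-\bar X\|^2,\qquad\mathrm{gain}(\mathcal P)=\max_Z\mathbb E\big\|\mathbb E[X-\bar X\mid\text{cell},Z]\big\|^2,$$
where $Z$ ranges over random labels in $[r]$. Both quantities are sums over cells. We refine partitions until the gain is small, in the spirit of Feldman et al. (2013).

**Lemma C.1.** *Let $\eta\in(0,1)$. One can split every cell into $O(r^2\eta^{-2}\log(2r/\vartheta))$ parts so that, except with probability $\vartheta$ per cell, the refinement $\mathcal P'$ satisfies*
$$\mathrm{var}(\mathcal P')\le(1+2\eta^2)\,\mathrm{var}(\mathcal P)-2\eta\,\mathrm{gain}(\mathcal P).$$

*Proof.* Let $\mu$ be the restriction of $a$ to a cell, translated to have centroid $0$. Put $v=\int\|x\|^2d\mu$, which we may assume positive. Draw $\lceil4r^2\eta^{-2}\log(r/\vartheta)\rceil$ points from $d\rho=\|x\|^2d\mu/v$. Split the cell by the nearest center, where the centers are $0$ and the points $\eta x$ for sampled $x$.

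An optimal label decomposes $\mu$ into at most $r$ measures $\mu_h$, with masses $\pi_h>0$ and means $e_h$. The gain of the cell is $\sum_h\pi_h\|e_h\|^2$. Moving the center for $\mu_h$ from $0$ to $\eta x$ saves
$$G_h(x)=\pi_h\big(2\eta\langle e_h,x\rangle-\eta^2\|x\|^2\big).$$
Let $\bar G_h$ be the mean of $G_h$ under $\mu_h/\pi_h$. Then $\sum_h\bar G_h=2\eta\sum_h\pi_h\|e_h\|^2-\eta^2v$.

Put $\xi=\eta^2v/r$. It suffices to find, for each $h$, a center that saves at least $\bar G_h-\xi$. If $\bar G_h\le\xi$, the center $0$ does so. Otherwise let $S_h=\{G_h\ge\bar G_h-\xi\}$. By Cauchy-Schwarz and $\pi_h\|e_h\|^2\le v$,
$$\xi\le\frac1{\pi_h}\int_{S_h}G_h\,d\mu_h\le2\eta\|e_h\|\int_{S_h}\|x\|\,d\mu_h\le2\eta v\sqrt{\rho(S_h)} .$$
So $\rho(S_h)\ge\eta^2/(4r^2)$, and the sample meets every such $S_h$ with probability at least $1-\vartheta$. ∎

*Proof of Theorem 3.5.* An optimal rank-$r$ coupling is the law of a pair $(X,Y)$ that is conditionally independent given a label $Z\in[r]$.

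*Step 1: coarse cells.* Conditional independence gives
$$\mathbb E\|X-\mathbb E[X\mid Z]\|^2+\mathbb E\|Y-\mathbb E[Y\mid Z]\|^2\le\mathrm W_r .$$
Thus both datasets have $r$-means cost at most $\mathrm W_r$. Adaptive sampling of $O(r)$ centers gives a constant-factor approximation to $r$-means with constant probability, in time $O(ndr)$ (Aggarwal et al., 2009; weights act as multiplicities). With constantly many repetitions we obtain, with probability $0.99$, partitions $\mathcal P_0,\mathcal Q_0$ of the two datasets into $O(r)$ cells, each with variance at most $K\mathrm W_r$.

*Step 2: fine cells.* Take $\eta=\varepsilon^2$ and apply Lemma C.1 for $\ell=\lceil\eta^{-2}\rceil$ rounds. In each round let $1/\vartheta$ be $100\ell$ times the current number of cells. This takes time $nd\,\mathrm{poly}(r/\varepsilon)$ and produces $(r/\varepsilon)^{O(\varepsilon^{-4})}$ cells. Refinement never increases the variance, so summing the inequalities of the lemma gives some $t<\ell$ with
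$$\mathrm{gain}(\mathcal P_t)\le\Big(\frac1{2\eta\ell}+\eta\Big)\mathrm{var}(\mathcal P_0)\le K\varepsilon^2\mathrm W_r .$$

Let $X'$ be a fresh sample from $a$ conditioned on the $\mathcal P_t$-cell of $X$. It has law $a$ and is independent of $Y$ given $Z$. Since $X$ and $Y$ are independent given the cell and $Z$,
$$\begin{aligned}\mathbb E\|X'-Y\|^2-\mathbb E\|X-Y\|^2&=2\,\mathbb E\langle X-\bar X,\,Y-\bar X\rangle\\&=2\,\mathbb E\big\langle\mathbb E[X-\bar X\mid\text{cell},Z],\,Y-\bar X\big\rangle\\&\le2\sqrt{\mathrm{gain}(\mathcal P_t)}\Big(\sqrt{\mathrm W_r}+\sqrt{\mathrm{var}(\mathcal P_0)}\Big)\le K\varepsilon\mathrm W_r .\end{aligned}$$
Refine $\mathcal Q_0$ and replace $Y$ by $Y'$ in the same way.

Let $Q$ and $R$ assign each point to its cell of $\mathcal P_\ell$ and $\mathcal Q_\ell$. Given these cells, $X'$ and $Y'$ are independent, with the conditional laws of $a$ and $b$. So their joint law has an LC factorization with factors $Q,R$ and a latent coupling of nonnegative rank at most $r$.

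Let $\bar C$ be the matrix of squared distances between the fine centroids $\bar x_i,\bar y_j$. The plan with latent coupling $T$ has cost $\mathrm{var}(\mathcal P_\ell)+\mathrm{var}(\mathcal Q_\ell)+\langle\bar C,T\rangle$. Writing $\bar{\mathrm W}_r$ for the rank-$r$ optimum of the instance $(\bar C,g_Q,g_R)$, we have shown
$$\mathrm{var}(\mathcal P_\ell)+\mathrm{var}(\mathcal Q_\ell)+\bar{\mathrm W}_r\le(1+K\varepsilon)\mathrm W_r .\tag{4}$$

*Step 3: a convex program for $T$.* For $z\in\mathbb R^d$ and $q,p\ge0$ with $|q|=|p|$, put
$$\Psi_z(q,p)=\sum_iq_i\|\bar x_i-z\|^2+\sum_jp_j\|\bar y_j-z\|^2+\frac{\|\sum_iq_i\bar x_i-\sum_jp_j\bar y_j\|^2}{2|q|},$$
with $\Psi_z(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. If $\alpha,\beta$ are probability vectors with means $e_\alpha,e_\beta$, expanding the squares gives
$$\Psi_z(\alpha,\beta)=\alpha^{\mathrm T}\bar C\beta+2\big\|z-\tfrac12(e_\alpha+e_\beta)\big\|^2.\tag{5}$$

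Let $\mathcal Z$ consist of all midpoints between an average of $\lceil1/\varepsilon\rceil$ source centroids and an average of $\lceil1/\varepsilon\rceil$ target centroids, with repetitions allowed. Minimize $\sum_{z\in\mathcal Z}\Psi_z(q_z,p_z)$ subject to
$$0\le q_z\le w_zg_Q,\quad0\le p_z\le w_zg_R,\quad|q_z|=|p_z|,$$
$$\sum_zq_z=g_Q,\quad\sum_zp_z=g_R,\quad\sum_zw_z\le r.$$
This program has $(r/\varepsilon)^{O(\varepsilon^{-5})}$ variables. A feasible point gives the tiles $q_zp_z^{\mathrm T}/(w_z|q_z|)$, for $q_z\ne0$, with weights $w_z$. They define $T\in\Pi^{\mathrm{fr}}_{g_Q,g_R}(r)$, whose cost is at most the objective by (5).

Conversely, take a component $g\alpha\beta^{\mathrm T}$ of an optimal rank-$r$ latent coupling. As in Inaba et al. (1994), form $z\in\mathcal Z$ from independent samples of $\alpha$ and $\beta$. The last term of (5) has mean at most $\frac\varepsilon2(\mathrm{Var}\,\alpha+\mathrm{Var}\,\beta)\le\frac\varepsilon2\alpha^{\mathrm T}\bar C\beta$. Assign each component to a point $z$ that meets this bound, and let $w_z$ count the components assigned to $z$. By subadditivity, the optimum is at most $(1+\varepsilon/2)\bar{\mathrm W}_r$. We can therefore compute $T$ with $\langle\bar C,T\rangle\le(1+\varepsilon)\bar{\mathrm W}_r$.

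*Step 4: rounding and local repair.* Apply Theorem 3.2 to $T$, with $Kr$ in place of $r$ and the cells given by $\mathcal P_0,\mathcal Q_0$. Let $u$ be the row marginal of the result $\tilde T$.

The vectors $u$ and $g_Q$ give each coarse cell equal mass. Couple them by leaving $\min(u,g_Q)$ in place and moving the surplus within coarse cells. If $o_i$ is the centroid of the coarse cell containing the fine cell $i$, this costs at most
$$2\sum_i|u_i-(g_Q)_i|\,\|\bar x_i-o_i\|^2.$$
By (3), its mean is at most $32e^{-cs/r}\mathrm{var}(\mathcal P_0)$. For a suitable $s=O(r\log(1/\varepsilon))$ this is at most $\varepsilon^2\mathrm W_r$. Treat the columns likewise.

Composing $\tilde T$ with these two transports multiplies it on each side by a nonnegative matrix. This gives $T'\in\Pi_{g_Q,g_R}$ with $\mathrm{rk}_+(T')\le4s$. By Minkowski's inequality,
$$\big(\mathbb E\langle\bar C,T'\rangle\big)^{1/2}\le\langle\bar C,T\rangle^{1/2}+2\varepsilon\mathrm W_r^{1/2}.$$
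With (4), the LC plan $(Q,R,T')$ has expected cost at most $(1+K\varepsilon)\mathrm W_r$. By Markov's inequality, the best of $O(1/\varepsilon)$ roundings is within a further factor $1+\varepsilon$ with probability $0.99$. Rescaling $\varepsilon$ completes the proof. ∎

## D Gromov-Wasserstein objectives

*Proof of Theorem 3.6.* Put $t=\varepsilon^{-1}\log(r+1)$ and
$$\mathrm{smax}(H)=t^{-1}\log\sum_{ij}a_ib_je^{tH_{ij}}.$$
Let $P=\sum_kw_kg_k\alpha_k\beta_k^{\mathrm T}\in\Pi^{\mathrm{fr}}_{a,b}(r+1)$. Since $ab^{\mathrm T}=\sum_kw_kg_k\,a\beta_k^{\mathrm T}$, joint convexity and Jensen's inequality give
$$\mathrm{KL}(P\|ab^{\mathrm T})\le\sum_kw_kg_k\log(1/g_k)\le\log(r+1).$$
The Gibbs variational principle then gives, for every $H$,
$$\langle H,P\rangle\le\mathrm{smax}(H)+\varepsilon.\tag{6}$$

*A convex upper bound.* Let $P^*$ be optimal in $\Pi_{a,b}(r)$. Let $\hat P$ be the empirical measure of $\kappa=\lceil t/\varepsilon\rceil$ samples from $P^*$, and put $H=L\hat P$. Hoeffding's lemma gives $\mathbb Ee^{\pm t(H-LP^*)_{ij}}\le e^{t\varepsilon/8}$. By Markov's inequality, with probability at least $0.9$ both values $\mathrm{smax}(\pm(H-LP^*))$ are at most $5\varepsilon$. By (6), the convex function
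$$\mathcal G(P)=\langle C+H,P\rangle+\mathrm{smax}(LP-H)$$
then satisfies $\mathcal F\le\mathcal G+\varepsilon$ on $\Pi^{\mathrm{fr}}_{a,b}(r+1)$, and $\mathcal G(P^*)\le\mathcal F(P^*)+11\varepsilon$.

*Finding $H$.* The components of $P^*$ with mass below $1/(100\kappa r)$ have total mass at most $1/(100\kappa)$. The sum of the others is entrywise at most $100\kappa r^2ab^{\mathrm T}$. By rejection sampling, a list of $\mathrm{poly}(r/\varepsilon)$ samples from $ab^{\mathrm T}$ therefore contains a suitable $\kappa$-tuple with probability at least $0.85$. We try every tuple.

*Minimizing $\mathcal G$.* The gradient of $\mathcal G$ has entries in $[0,3]$. Its second derivative along a segment between couplings is at most $t$. Start at $P=ab^{\mathrm T}$. Proposition B.2, applied to the cost $\nabla\mathcal G(P)/3$, gives $P_+\in\Pi^{\mathrm{fr}}_{a,b}(r+1)$ with $\langle\nabla\mathcal G(P),P_+-P^*\rangle\le K\varepsilon$.

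Take the Frank-Wolfe step $P\gets(1-\theta)P+\theta P_+$ with $\theta=\varepsilon/t$. It replaces the gap $\Delta=\mathcal G(P)-\mathcal G(P^*)$ by at most $(1-\theta)\Delta+K\theta\varepsilon$. After $O(\theta^{-1}\log(1/\varepsilon))$ steps, with $\vartheta$ small enough for a union bound, we have $\mathcal F(P)\le\mathcal F(P^*)+K\varepsilon$.

*Rounding.* Let $M$ be the average of $\lceil1/\varepsilon\rceil$ independent roundings of $P$ with $s=O(r\log(1/\varepsilon))$. Each has mass $1$ and mean $P$, so $\mathbb E\mathcal F(M)\le\mathcal F(P)+\varepsilon$. Repair moves $M$ by at most $2\,\mathrm{err}(M)$ in $\ell^1$, and $\mathcal F$ is $3$-Lipschitz on probability matrices. By (3), the expected final objective is at most $\mathcal F(P^*)+K\varepsilon$. Repeat $O(1/\varepsilon)$ times for each tuple, evaluate $\mathcal F$ exactly, and keep the best coupling. Markov's inequality and a rescaling of $\varepsilon$ finish the proof. ∎

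## E Proofs of the lower bounds

### E.1 Encoding set cover with balanced marginals

Let $S_1,\dots,S_M$ cover a set $U$, and let $p$ be a prime in $[M^9,2M^9]$. Index the rows by $U\times\mathbb F_p$ and the columns by $\mathbb F_p^2$, with uniform marginals. For $h\in[M]$ and $\ell\in\mathbb F_p$, define the line
$$L_{h,\ell}=\{y:y_1+hy_2=\ell\}.$$
Set $C_{(e,\ell),y}=0$ if $e\in S_h$ and $y\in L_{h,\ell}$ for some $h$. Set all other entries to $1$.

**Lemma E.1.**

(a) *If $k$ of the sets cover $U$, then $\mathrm W_{kp}=0$. If there are weights $x_h\ge0$ of total at most $k$ with $\sum_{h:e\in S_h}x_h=1$ for all $e$, then $\mathrm V_{kp}=0$.*

(b) *Fix $\lambda$. From a coupling $P$ with $s\le\lambda Mp$ components, one can compute at most $s$ sets of the form $S_h\times\{\ell\}$ that miss at most a fraction $\langle C,P\rangle+O_\lambda(1/M)$ of the rows.*

*Proof.* (a) Take the tile that is uniform on $(S_h\times\{\ell\})\times L_{h,\ell}$ and has mass $|S_h|/(|U|p)$. Give it weight $x_h$. For fixed $h$ the lines partition the columns, so the weighted sum is a coupling of cost zero. For an integral cover, first shrink the sets to a partition and use weights $1$.

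(b) Components of mass below $1/(Ms)$ have total mass at most $1/M$. Any other component $g\alpha\beta^{\mathrm T}$ has $\|\beta\|_\infty\le\lambda M^2/p$.

Call a line *heavy* if its $\beta$-mass is at least $M^{-2}$. Each point lies on $M$ lines, so at most $M^3$ lines are heavy. Two distinct lines share at most one point. The masses of the heavy lines therefore sum to at most $1+\lambda M^8/p\le1+\lambda/M$. Hence
$$1-\alpha^{\mathrm T}C\beta\le\sum_{h,\ell}\alpha(S_h\times\{\ell\})\,\beta(L_{h,\ell})\le\frac1M+\Big(1+\frac\lambda M\Big)\max_{h,\ell}\alpha(S_h\times\{\ell\}).$$
Select a maximizing set for each component, and sum the inequalities with weights $g$. Since the vectors $g\alpha$ sum to $a$, the selected sets cover a fraction at least $1-\langle C,P\rangle-O_\lambda(1/M)$ of the rows. ∎

*Proof of Theorem 4.1(1).* Let $k$ divide $M$. Let $U$ consist of the $(M/k)$-subsets of $[M]$, and let $S_h=\{e:h\in e\}$. The weights $x_h=k/M$ give $\mathrm V_r=0$ for $r=kp$.

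Any $t$ of the sets miss a fraction $f(t)=\binom{M-t}{M/k}/\binom M{M/k}$ of $U$. The function $f$ is convex and nonincreasing. For a coupling of rank at most $\lambda r$, Lemma E.1(b) selects on average at most $\lambda k$ sets per value of $\ell$. So
$$\mathrm W_{\lfloor\lambda r\rfloor}\ge f(\lceil\lambda k\rceil)-O_\lambda(1/M).$$
As $M\to\infty$ this tends to $(1-1/k)^{\lceil\lambda k\rceil}$, which tends to $e^{-\lambda}$ as $k\to\infty$. ∎

*Proof of Theorem 4.1(2).* For every fixed $\rho'<1$, it is NP-hard to approximate set cover within $\rho'$ times the natural logarithm of the instance size (Dinur and Steurer, 2014). We iterate the supposed algorithm, following Guha and Khuller (1999).

Choose $\gamma>0$ with $0<\rho:=\lambda/\ln(1/(\varepsilon+2\gamma))<1$. Duplicate sets so that the error term in Lemma E.1(b) is at most $\gamma$. By trying all values, assume the optimal cover size $k$ is known.

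Run the algorithm with $r=kp$, for which $\mathrm W_r=0$. Its output can be checked, so failures are removed by repetition. For each $\ell$, Lemma E.1(b) gives $t_\ell$ sets that miss a fraction $f_\ell$ of $U$. The mean of $t_\ell$ is at most $\lambda k$, and the mean of $f_\ell+\gamma$ is at most $\varepsilon+2\gamma$. By Jensen's inequality, some $\ell$ satisfies
$$t_\ell\le\rho k\ln\frac1{f_\ell+\gamma}.$$
In particular $f_\ell\le1-\gamma$. Select these sets, delete the covered elements, and repeat until none remain.

The product of the fractions $f_\ell$ over all rounds but the last is at least $1/|U|$. So at most $\rho k(\ln|U|+\ln(1/\gamma))$ sets are selected, which achieves an NP-hard approximation ratio. All sizes in the reduction, including $r$, are polynomial. An algorithm with time $2^{r^{o(1)}}\mathrm{poly}(n,m)$ would thus solve 3-SAT in randomized subexponential time. ∎

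### E.2 Planted clique

*Proof of Theorem 4.1(3).* We hide the unknown clique among cliques that we plant ourselves, as in Kothari et al. (2023). Put
$$k=\lceil n^\delta\rceil,\qquad h=\lfloor n/(100k)\rfloor,\qquad r=h+1.$$
Given a graph $G$, add $h-1$ independent uniform $k$-cliques. Let $A$ be the resulting adjacency matrix, and set $C_{ij}=1-A_{ij}$. Run the supposed algorithm, amplified by repetition to succeed with probability $0.99$. It returns $P$ with $s\le r^{1+\delta/2}\le n^{1-\delta/2}$ components.

*The test.* Let $\tau=\lceil10\log_2n\rceil$. For every row $i$, draw $n^{22}$ tuples, each of $\tau$ independent samples from the distribution $nP_{i\cdot}$. Accept if some tuple has distinct entries with at least $\tau$ common neighbors in $G$. The total time is $n^{o(\log n)}$. If $G\sim G(n,1/2)$, the test accepts with probability at most $n^{2\tau}2^{-\tau^2}=o(1)$.

*Mass on planted pairs.* Now suppose $G$ has a planted clique, so that there are $h$ independent cliques in all. Let $\nu$ be the fraction of vertices that they cover. The expected fraction lying in exactly one clique tends to $0.01e^{-0.01}$. By bounded differences, this fraction exceeds $0.0098$ with probability $1-o(1)$.

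Group the covered vertices by clique, put the others in one further group, and couple each group uniformly with itself. With probability $1-o(1)$ this gives $\mathrm W_r\le(1-\nu)/2+o(1)$.

Let $\mathcal E$ be the set of pairs that share a clique. Entrywise,
$$A\le\tfrac12+\tfrac12\mathbf 1_{\mathcal E}+Z,$$
where $Z$ is symmetric, vanishes on $\mathcal E$ and on the diagonal, and otherwise has independent uniform entries $\pm1/2$ above the diagonal. Put $t=\lceil\log^2n\rceil$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $t\times t$ submatrix of $Z$ has average $o(1)$. A probability vector with entries at most $1/t$ is a mixture of uniform distributions on $t$-sets. So $\alpha^{\mathrm T}Z\beta=o(1)$ uniformly over such vectors.

Let $P^\circ$ be the sum of the components of $P$ with mass at least $t/n$. Their vectors $\alpha,\beta$ have entries at most $1/t$, and $|P-P^\circ|\le st/n=o(1)$. Therefore
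$$\langle C,P\rangle\ge\tfrac12\big(1-P^\circ(\mathcal E)\big)-o(1).$$
The guarantee of the algorithm now gives $P^\circ(\mathcal E)\ge\nu-2\cdot10^{-4}-o(1)$.

*Finding the hidden clique.* Call a vertex $i$ *good* if it lies in exactly one clique and $nP^\circ_{i\cdot}$ gives that clique mass at least $1/2$. The covered rows have total mass $\nu$ and contain all of $\mathcal E$. So at most $(4\cdot10^{-4}+o(1))n$ of the vertices lying in exactly one clique fail to be good. There are thus at least $0.009n\ge0.9hk$ good vertices, and at least $0.9h$ cliques contain one.

The algorithm sees only $A$, and the $h$ cliques are exchangeable given $A$. Hence the original clique contains a good vertex $i$ with probability at least $0.89-o(1)$.

The entries of $nP^\circ_{i\cdot}$ are at most $1/t$. Each draw from row $i$ therefore hits a new vertex of that clique with probability at least $1/2-\tau/t\ge1/4$. A tuple succeeds with probability at least $4^{-\tau}\ge n^{-21}$. So for large $n$ the test accepts with probability above $2/3$, contradicting the hypothesis. ∎
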